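# Non-Reactive Policy Finetuning with a Near-Optimal Offline Coverage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline dataset can be used to design a single exploration policy, which is then deployed without switches. Zhang and Zanette (2023) showed that such a policy achieves reward-free learning on the part of an MDP formed by the transitions that occur $\widetilde\Omega(H^2)$ times in the dataset, where $H$ is the horizon.

We lower this threshold to $\widetilde O(H)$ and prove that, up to logarithms, no learner with a polynomial online budget can lower it further. Our guarantee also covers every transition, observed or not, out of a state-action pair that has polynomially many samples. A dataset whose size does not depend on the target accuracy can therefore suffice for the original MDP. Under partial coverage, the offline sample complexity improves by a factor $H^2$, up to logarithms.

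## 1 Introduction

A reinforcement learning system often has logged data and a budget for one further experiment. If each deployment must be engineered and approved, the experiment should use a **non-reactive** policy, fixed before any new data arrive. Without prior information, such an experiment can need exponentially many episodes (Xiao et al., 2022). We ask how much logged data removes this obstacle.

**Non-reactive exploration from offline data.** Consider an MDP with $S$ states, $A$ actions and horizon $H$. Zhang and Zanette (2023) define a *sparsified MDP* that keeps an edge $(s,a)\to s'$ if the dataset contains it at least
$$\Phi_{\rm ZZ}=6H^2\log(12HS^2A/\delta)$$
times. All other edges lead to an absorbing state. Their main theorem states that $\widetilde O(H^2S^2A/\varepsilon^2)$ non-reactive episodes yield an $\varepsilon$-optimal policy on this MDP for every reward.

This online rate is already that of the best adaptive reward-free algorithms. The limitation is the sparsified MDP, which may keep little of the original one. The threshold is quadratic in $H$, and sufficiently unlikely edges are discarded however large the dataset is.

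**Contributions.**

- We give a polynomial-time algorithm whose guarantee keeps every edge with $\widetilde O(H)$ offline samples. We show that this threshold is optimal up to logarithms.
- The same guarantee keeps *all* edges out of any pair with $\widetilde O(H^3S^3A^2)$ offline samples, including edges never observed.
- The algorithm uses $O\big(H^2(B+SA\log(8S^2A/\delta))/\varepsilon^2\big)$ online episodes, where $B\le S^2A$ is the number of retained edges. No logarithm is hidden in this bound.
- To compete on the original MDP with a policy of concentrability $C^*$, it needs $\widetilde O(H^2S^2AC^*/\varepsilon)$ offline samples, compared with the earlier $\widetilde O(H^4S^2AC^*/\varepsilon)$. The dependence on $H$, $C^*$ and $\varepsilon$ is optimal up to logarithms.

## 2 Related Work

**Non-reactive and low-switching RL.** The protocol and the sparsified MDP are those of Zhang and Zanette (2023), who built on a design for linear contextual bandits (Zanette et al., 2021). To our knowledge, theirs is the best previous guarantee for this protocol. Absorbing models whose entries have relative error $1/H$ appear earlier in Qiao et al. (2022) and Zhang et al. (2022). Barnea et al. (2026) give exponential lower bounds for exploration with few phases and no offline data.

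**Hybrid and reward-free RL.** Xie et al. (2021), Wagenmaker and Pacchiano (2023) and Li et al. (2023b) combine prior data or a reference policy with exploration that may be adaptive. For adaptive reward-free exploration in time-homogeneous MDPs, the minimax rate is $\widetilde\Theta(H^2S^2A/\varepsilon^2)$ (Jin et al., 2020; Zhang et al., 2021). See Ménard et al. (2021) and Ridel and Cohen (2026) for the inhomogeneous case.

**Techniques.** Maximizing a sum of log-occupancies is a form of the Kiefer–Wolfowitz (1960) design, used in RL by Zhang et al. (2022) and Li et al. (2023a). We save a factor $H$ by composing Rényi divergences, as is done in differential privacy (Mironov, 2017). Chen and Zhang (2026) use count-dependent shrinkage for conservative policy evaluation. Lemma 6.4 is a version of the classical Hellinger-process bound (Jacod and Shiryaev, 2003, Chapter V), proved with the truncation of Lenglart (1977). The reverse-martingale argument in Lemma 6.3 follows Manole and Ramdas (2023).

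## 3 Setup

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

**Markov decision process.** The MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H\ge2$, initial state $s_1$ and a time-homogeneous transition kernel $P$. Let $\mathcal X=\mathcal S\times\mathcal A$, $M=SA$ and $x_h=(s_h,a_h)$. An episode reveals the trajectory $(x_1,\dots,x_H,s_{H+1})$. Rewards are functions $r:\mathcal X\to[0,1]$.

We allow kernels $R(s'\mid x)$ whose rows sum to less than one. The missing mass goes to an absorbing state $s^\dagger$ with zero reward. A *mask* is a function $\omega:\mathcal X\times\mathcal S\to[0,1]$, and $\omega R$ denotes the entrywise product.

Policies may be randomized and history-dependent unless stated otherwise. We write $\mathbb P_R^\pi$ for the law of the trajectory and $V(R,r,\pi)$ for the expected total reward. For $I\subseteq[H]$, let
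$$v_R^\pi(t,s;x,I)$$
be the expected number of steps $h\in I$ with $h\ge t$ and $x_h=x$, when $\pi$ is started from state $s$ at step $t$. The occupancy of $x$ is $d_R^\pi(x)=v_R^\pi(1,s_1;x,[H])$.

### 3.1 Interaction protocol

The offline dataset $\mathcal D$ consists of $N$ independent samples $(x,s')$, with $x\sim\mu$ and $s'\sim P(\cdot\mid x)$. Its counts are $N(x)$ and $N(x,s')$, and its empirical kernel is $\widehat P$. Empirical rows with no samples are set to zero. There are three phases.

- **Offline phase.** From $\mathcal D$, the learner computes a distribution $\pi_{ex}$ over deterministic Markov policies.
- **Online phase.** The learner runs $K$ episodes, each with an independent draw from $\pi_{ex}$.
- **Planning phase.** The learner receives a reward and outputs a policy $\pi_{final}$.

The exploratory policy of Zhang and Zanette (2023) is a mixture of this same kind.

## 4 Algorithm: soft pessimism and random routes for experimental design

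### 4.1 Intuition

An edge seen $n$ times has relative error about $n^{-1/2}$. Multiplying worst-case errors over $H$ steps leads to the requirement $n\gtrsim H^2$. But the errors in a row sum to zero, so the divergence between the true and empirical rows is only about $1/n$. Divergences add along a trajectory, which suggests that $n\gtrsim H$ is enough.

Unobserved edges call for a second idea. A region that a comparator reaches with probability $q$ contributes at most $qH$ to its value. To obtain a $K^{-1/2}$ rate, the experiment only needs to reach that region with probability about $q^2$. It can therefore afford to guess where and when the rare transitions occur.

### 4.2 Sparsified MDP

Fix $\delta\in(0,1)$ and set
$$L=\log\frac{8S^2A}{\delta},\qquad D=2HS^2A,\qquad \alpha=4\log D,\qquad \beta=\min\{H,\alpha\},$$
$$\kappa=16\beta L,\qquad \lambda=64\beta^2L.$$
The *edge threshold* and the *pair threshold* are
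$$\Phi=64H\beta L,\qquad \Psi=2C_0\lambda H^3S^3A^2, \tag{4.1}$$
where $C_0=2500^4$. We have not optimized the constants.

**Definition 4.1 (Softly sparsified MDP).** Writing $n=N(x,s')$, let
$$\omega_0(x,s')=\mathbf 1\{n\ge\lambda\}\min\{1,e^{1/H-2\kappa/n}\},\qquad
\omega(x,s')=\begin{cases}1&\text{if }N(x)\ge\Psi,\\ \omega_0(x,s')&\text{otherwise.}\end{cases}$$
The softly sparsified MDP has kernel $\omega P$. We let $b(x)=|\{s':\omega(x,s')>0\}|$ and $B=\sum_xb(x)$.

The definition gives
$$\omega(x,s')=1\quad\text{whenever}\quad N(x,s')\ge\Phi\ \text{ or }\ N(x)\ge\Psi. \tag{4.2}$$
Other edges with at least $\lambda$ samples are kept with a damping factor.

### 4.3 Offline design of experiments

The design is computed on the pessimistic kernel
$$Q(s'\mid x)=\mathbf 1\{n\ge\lambda\}\,e^{-\kappa/n}\,\widehat P(s'\mid x),\qquad n=N(x,s').$$
Let $\mathcal X_Q=\{x:\max_\pi d_Q^\pi(x)>0\}$. Define the weights $w(x)=1+b(x)/L$ and their sum $W=M+B/L$.

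Let $\pi^{x,I}$ be a deterministic Markov policy that maximizes $v_Q^\pi(t,s;x,I)$ for all $(t,s)$ at once. Backward induction computes it.

**Algorithm 1 (Design).**

1. Initialize $\nu$ as the uniform mixture of the policies $\pi^{x,[H]}$, $x\in\mathcal X$.
2. By backward induction, find a deterministic Markov policy $\pi$ maximizing $\sum_{x\in\mathcal X_Q}w(x)d_Q^\pi(x)/d_Q^\nu(x)$. If the maximum exceeds $2W$, replace $\nu$ by the mixture $(2W\nu+\pi)/(2W+1)$ and repeat this step.
3. Define a random *route* as follows.
   - Make each $h\in[H-1]$ a stop, independently with probability $1/H$. Call the stops $h_1<\dots<h_k$, and put $h_0=0$.
   - Draw $y_1,\dots,y_k,x$ independently and uniformly from $\mathcal X$.
   - Follow $\pi^{y_j,\{h_j\}}$ during the steps $h_{j-1}<h\le h_j$, and follow $\pi^{x,[H]}$ after step $h_k$.
4. Return $\pi_{ex}$, which with probability $1/2$ draws from $\nu$ and otherwise draws a route.

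A route is drawn before the episode begins, and it is a deterministic Markov policy. The design depends on neither $\varepsilon$ nor $K$. Step 2 ends after at most $6W\log M$ updates (Appendix A.1), and then
$$\sum_{x\in\mathcal X_Q}w(x)\frac{d_Q^\pi(x)}{d_Q^\nu(x)}\le2W\qquad\text{for every policy }\pi. \tag{4.3}$$

### 4.4 Online and planning phase

The learner deploys $\pi_{ex}$ for $K$ episodes, where $K$ may depend on $\mathcal D$. Let $\widetilde P$ be the empirical kernel of the online transitions. Given $r$, the learner returns an optimal policy $\pi_{final}$ for $(\omega\widetilde P,r)$.

## 5 Main Result

**Theorem 5.1.** *There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and*
$$K\ge\frac{CH^2\,(B+SAL)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, both statements below hold.*

*(i) For every policy $\pi$, $\ \mathrm{TV}\big(\mathbb P^\pi_{\omega P},\mathbb P^\pi_{\omega\widetilde P}\big)\le\varepsilon/(2H)$.*

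*(ii) For every reward $r$ and every mask $\omega'\le\omega$, any optimal policy $\widehat\pi$ for $(\omega'\widetilde P,r)$ satisfies*
$$\max_\pi V(\omega'P,r,\pi)-V(\omega'P,r,\widehat\pi)\le\varepsilon.$$
*In particular, $\pi_{final}$ is $\varepsilon$-optimal on the softly sparsified MDP.*

We illustrate the theorem in three cases.

**Hard threshold.** By (4.2), we may take $\omega'=\mathbf 1\{N(x,s')\ge\Phi'\}$ for any $\Phi'\ge\Phi$. This gives the conclusion of Zhang and Zanette (2023, Theorem 5.1) with a threshold of order $\widetilde O(H)$. More precisely, $\Phi/\Phi_{\rm ZZ}\le11\min\{1,\alpha/H\}$, so the gain begins once $H$ exceeds a constant multiple of $\log(HSA)$. When $L=O(S)$, the online budget is $O(H^2S^2A/\varepsilon^2)$, with no logarithmic factor.

**Full coverage.** If $N(x)\ge\Psi$ for all $x$, then $\omega P=P$, and $\pi_{final}$ is $\varepsilon$-optimal on the original MDP. The same dataset and exploratory policy serve for every $\varepsilon$. For this conclusion, the earlier guarantees need a dataset that grows with either $1/\varepsilon$ or the inverse of the smallest positive transition probability.

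**Partial coverage.** For a comparator $\pi$, let $\bar d^\pi=d_P^\pi/H$, and let $C^*=\max_x\bar d^\pi(x)/\mu(x)$ be its concentrability, with $0/0=0$. Let $\Gamma(x)$ be the size of the support of $P(\cdot\mid x)$, and define
$$\mathcal C^\pi=\sum_x\Gamma(x)\frac{\bar d^\pi(x)}{\mu(x)}\le S^2AC^*,\qquad \mu^\pi_{\min}=\min\{\mu(x):\bar d^\pi(x)>0\}.$$

**Corollary 5.2.** *Let $K$ be as in Theorem 5.1. With probability at least $1-\delta$, we have $V(P,r,\pi)-V(P,r,\pi_{final})\le2\varepsilon$ for every reward $r$ and every policy $\pi$ such that*
$$N\ge\min\left\{\frac{4\lambda H^2\,\mathcal C^\pi}{\varepsilon},\ \frac{2\Psi}{\mu^\pi_{\min}}\right\}. \tag{5.1}$$

The proof is in Appendix B. Since $\lambda$ is polylogarithmic, the first term is $\widetilde O(H^2S^2AC^*/\varepsilon)$. The second term does not depend on $\varepsilon$.

The next theorem, proved in Appendix C, gives lower bounds for the edge threshold and for the offline sample size.

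**Theorem 5.3.** *There is a universal constant $c>0$ with the following property. Let $K\ge1$, $\ell=4\lceil\log_{4/3}(64(K+1))\rceil$, $A=2$, $S\ge2\ell+3$ and $H\ge16\ell$. Consider any learner that fixes the policies of its $K$ episodes before the online phase. The learner may know $r$ and $\mu$.*

*(a) Suppose $\Phi'\ge1$ and $\Phi'+\log H\le cH/\ell$. There is an instance $(P,r,\mu,N)$ on which, with probability at least $3/4$, the output is more than $H/4$-suboptimal on the MDP with mask $\mathbf 1\{N(x,s')\ge\Phi'\}$.*

*(b) Suppose $\varepsilon\in(0,1]$, $C^*\ge6$ and $N\le cH^2SC^*/(\varepsilon\ell)$. There are $(P,r,\mu)$ and a policy $\pi$, with concentrability at most $C^*$ and $\mathcal C^\pi\le2SC^*$, such that with probability at least $3/4$ the output has value below $V(P,r,\pi)-\varepsilon$.*

For polynomial $K$, the quantity $\ell$ is logarithmic. Hence the edge threshold $\Phi$ and the rate $H^2\mathcal C^\pi/\varepsilon$ are optimal in the worst case, up to logarithms. The instance in (b) has $\mu^\pi_{\min}$ proportional to $\varepsilon$, so it does not conflict with the second term of (5.1).

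We do not claim that the exponents in $\Psi$ are optimal. When the offline bounds are expressed through $C^*$ alone, a factor $SA$ remains between them.

## 6 Proof

We derive Theorem 5.1 from four lemmas, which are proved in Appendix A. Put $\gamma=1-1/\alpha$ and $p=\gamma^2$. Since $D\ge4$ and $L\ge1$,
$$p\ge\tfrac23,\qquad 1-p\le\tfrac2\alpha,\qquad D^{1/\alpha}=e^{1/4},\qquad M\le W\le D. \tag{6.1}$$

**Transferring visits between models.** Write $\omega P=P_0+P_1$, where $P_0=\omega_0P$ and $P_1=(\omega-\omega_0)P$.

**Lemma 6.1.** *With probability at least $1-\delta/2$ over $\mathcal D$, the following hold.*

*(a) For every policy $\pi$ and all arguments $(t,s;x,I)$,*
$$v^\pi_{P_0}\le10\,(v^\pi_Q)^\gamma\qquad\text{and}\qquad v^\pi_Q\le10\,(v^\pi_P)^\gamma.$$

*(b) If $N(x)\ge1$, then $(1-\omega_0(x,s'))P(s'\mid x)\le2\lambda/N(x)$ for every $s'$.*

**Coverage of the exploratory policy.** Let $d(x)=d_P^{\pi_{ex}}(x)$ and $z(x)=w(x)/d(x)\in(0,\infty]$. Set $z=0$ at the absorbing state.

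Run a policy on $\omega P$, and mark each transition $x\to s'\in\mathcal S$ as *rare* with probability $P_1(s'\mid x)/(\omega P)(s'\mid x)$. The policy does not see the marks. Let $k_h$ be the number of rare transitions made before reaching $s_h$, and put
$$Z_k=\sum_{h=1}^H\mathbf 1\{k_h=k\}\,z(x_h).$$
Only fractional moments of these sums need to be controlled.

**Lemma 6.2.** *On the event of Lemma 6.1, for every policy and every $k\ge0$,*
$$\mathbb E Z_0^{\,p}\le600W\qquad\text{and}\qquad \mathbb E\sqrt{Z_k}\le1000\sqrt W\,(2\sqrt H)^{-k}.$$

**Bounding the estimation error.** The squared Hellinger distance between distributions $f$ and $g$ is $\sum_i(\sqrt{f_i}-\sqrt{g_i})^2$. It is at most $2$ and at most $\mathrm{KL}(f\|g)$. Let $\Delta(x)$ be this distance between the rows of $\omega P$ and $\omega\widetilde P$ at $x$, viewed as distributions on $\mathcal S\cup\{s^\dagger\}$. Set $\Delta=0$ at the absorbing state.

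**Lemma 6.3.** *Conditionally on $\mathcal D$, with probability at least $1-\delta/4$, every $x$ with $z(x)\le K/(8HL)$ satisfies $\Delta(x)\le4Lz(x)/K$.*

**Lemma 6.4.** *For every policy $\pi$,*
$$\mathrm{TV}\big(\mathbb P^\pi_{\omega P},\mathbb P^\pi_{\omega\widetilde P}\big)\le13\,\mathbb E^\pi_{\omega P}\sqrt{\textstyle\sum_{h=1}^H\Delta(x_h)}.$$

**Proof of Theorem 5.1.** The events of Lemmas 6.1 and 6.3 hold together with probability at least $1-3\delta/4$. Assume both, and fix a policy $\pi$. Put $\eta=\sqrt{LW/K}$. Since $LW=B+SAL$, the hypothesis on $K$ gives $\eta\le1/H$.

Let $Y_k$ count the steps with $k_h=k$ and $z(x_h)>K/(8HL)$. Then $Y_k\le8HLZ_k/K$. Lemma 6.3, the bound $\Delta\le2$ and subadditivity of the square root give
$$\sqrt{\textstyle\sum_h\Delta(x_h)}\le\sum_{k\ge0}\Big(2\sqrt{LZ_k/K}+\sqrt{2Y_k}\Big).$$
By Lemma 6.2,
$$\sum_{k\ge0}\mathbb E\sqrt{LZ_k/K}\le C\eta,\qquad
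\sum_{k\ge1}\mathbb E\sqrt{Y_k}\le C\sqrt H\,\eta\sum_{k\ge1}(2\sqrt H)^{-k}\le C\eta.$$
For the remaining term, $Y_0$ is an integer and $p\ge1/2$, so $\sqrt{Y_0}\le Y_0^p$. Using $\eta\le1/H$ and then (6.1),
$$\mathbb E\sqrt{Y_0}\le600W\Big(\frac{8HL}K\Big)^p\le CW^{1-p}H^p\eta^{2p}\le C(WH)^{1-p}\eta\le C\eta.$$
Lemma 6.4 now bounds the total variation by a universal multiple of $\eta$. This proves (i) when the constant in the theorem is large enough.

For (ii), let $\omega'\le\omega$. For both $R=P$ and $R=\widetilde P$,
$$V(\omega'R,r,\pi)=\mathbb E^\pi_{\omega R}\Bigg[\sum_{h\le H:\,s_h\ne s^\dagger}r(x_h)\prod_{t<h}\frac{\omega'(x_t,s_{t+1})}{\omega(x_t,s_{t+1})}\Bigg].$$
The integrand lies in $[0,H]$ and does not depend on $R$. By (i), the two values differ by at most $\varepsilon/2$ for every policy. An optimal policy for $\omega'\widetilde P$ is therefore $\varepsilon$-optimal for $\omega'P$. ∎

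## A Proof of the main result

### A.1 Termination of the design

Let $F(\nu)=\sum_{x\in\mathcal X_Q}w(x)\log d_Q^\nu(x)$. Initially $d_Q^\nu(x)\ge\max_\pi d_Q^\pi(x)/M$ for every $x$, so $F$ can increase by at most $W\log M$ in total.

At an update, put $y(x)=d_Q^\pi(x)/d_Q^\nu(x)$. Since $w\ge1$, Bernoulli's inequality gives
$$\prod_{x\in\mathcal X_Q}\Big(1+\frac{y(x)}{2W}\Big)^{w(x)}\ge1+\sum_{x\in\mathcal X_Q}\frac{w(x)y(x)}{2W}>2.$$
Thus $F$ increases by at least $\log2-W\log(1+\frac1{2W})\ge\log2-\frac12>\frac16$. There are at most $6W\log M$ updates.

### A.2 Proof of Lemma 6.1 (transfer between models)

**High probability event.** Fix $x$ and a nonempty set $\mathcal T\subseteq\mathcal S$, and condition on a value $N(x)\ge1$. By the Chernoff bound, the binary relative entropy of $\widehat P(\mathcal T\mid x)$ with respect to $P(\mathcal T\mid x)$ exceeds $|\mathcal T|L/N(x)$ with probability at most $2e^{-|\mathcal T|L}$. These probabilities sum to at most
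$$2M\sum_{j\ge1}(Se^{-L})^j\le\delta/2.$$
Outside the union of these events, for all such $x$ and $\mathcal T$,
$$\Big(\sqrt{\widehat P(\mathcal T\mid x)}-\sqrt{P(\mathcal T\mid x)}\Big)^2+\Big(\sqrt{\widehat P(\mathcal T^c\mid x)}-\sqrt{P(\mathcal T^c\mid x)}\Big)^2\le\frac{|\mathcal T|L}{N(x)}. \tag{A.1}$$

Assume (A.1), fix $x$, and write $n=N(x,s')$. If $n\ge\lambda$, put $\zeta=\sqrt{L/n}\le1/(8\beta)\le1/16$. Applying (A.1) to $\{s'\}$ gives $\big|\sqrt{P/\widehat P}-1\big|\le\zeta$ at this entry. Hence
$$|P/\widehat P-1|\le3\zeta\qquad\text{and}\qquad|\widehat P/P-1|\le3\zeta. \tag{A.2}$$

**Part (b).** If $n<\lambda$, then (A.1) gives $P(s'\mid x)\le(\sqrt\lambda+\sqrt L)^2/N(x)\le2\lambda/N(x)$. If $n\ge\lambda$, then $1-\omega_0\le2\kappa/n$ and $P(s'\mid x)\le2n/N(x)$. The product is at most $4\kappa/N(x)\le\lambda/N(x)$.

**A one-step inequality.** Let $\mathcal T=\{s':N(x,s')\ge\lambda\}$. Let $f,g$ be $P(\cdot\mid x)$ and $\widehat P(\cdot\mid x)$, in either order. We claim that
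$$\sum_{s'\in\mathcal T}f^\alpha g^{1-\alpha}e^{-\alpha\kappa/n}\le e^{\alpha/H}. \tag{A.3}$$
We may assume that $\mathcal T$ is nonempty. If $\beta=H$, then (A.2) gives $f/g\le e^{1/H}$ on $\mathcal T$, which proves the claim.

Suppose $\beta=\alpha$. For an entry in $\mathcal T$, put $u=\alpha\zeta\le1/8$ and $y=\alpha(f/g-1)$. Then $|y|\le3u$ and $\alpha\kappa/n=16u^2$. We use $e^{y-y^2}\le1+y$, valid for $y\ge-1/2$, and $e^{-7u^2}\le1-6u^2$, valid for $u\le1/8$. They give
$$g\,(f/g)^\alpha e^{-16u^2}\le g\,e^{y-y^2}e^{-7u^2}\le g(1+y)(1-6u^2).$$
Since $g\ge\widehat P/2$ and $1+y\ge5/8$, the last expression is at most
$$g(1+y)-u^2\widehat P=g+\alpha(f-g)-\frac{\alpha^2L}{N(x)}.$$
Write $f_0=f(\mathcal T^c)$ and $g_0=g(\mathcal T^c)$. Summing over $\mathcal T$ bounds the left side of (A.3) by
$$1-g_0+\alpha(g_0-f_0)-\frac{\alpha^2|\mathcal T|L}{N(x)}.$$
Moreover,
$$\alpha(g_0-f_0)\le2\alpha\sqrt{g_0}\,(\sqrt{g_0}-\sqrt{f_0})\le g_0+\alpha^2(\sqrt{g_0}-\sqrt{f_0})^2.$$
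By (A.1), the sum is therefore at most $1$. This proves (A.3).

**Part (a).** Let $(R,R')$ be either $(P_0,Q)$ or $(Q,P)$. Among transitions into $\mathcal S$, the support of $R$ is contained in that of $R'$. Inserting the definitions of $P_0$ and $Q$ and applying (A.3) gives, for every $x$,
$$\sum_{s'\in\mathcal S:\,R(s'\mid x)>0}R(s'\mid x)^\alpha R'(s'\mid x)^{1-\alpha}\le e^{2\alpha/H}.$$

Fix a policy, a start $(t,s)$ and a step $h\ge t$. For a path $\tau=(x_t,\dots,x_h)$ that avoids $s^\dagger$, let $R(\tau)$ and $R'(\tau)$ be its probabilities in the two models. They have the same action factors, which therefore appear to the first power in $R(\tau)^\alpha R'(\tau)^{1-\alpha}$. Summing out the last step repeatedly gives
$$\sum_{\tau:\,R(\tau)>0}R(\tau)^\alpha R'(\tau)^{1-\alpha}\le e^{2\alpha}.$$
Hölder's inequality, applied to the paths ending in $x$, yields
$$\mathbb P_R^\pi(x_h=x)\le e^2\,\mathbb P_{R'}^\pi(x_h=x)^\gamma.$$
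Summing over $h\in I$ and using concavity gives $v_R^\pi\le e^2H^{1/\alpha}(v_{R'}^\pi)^\gamma$. Finally, $e^2H^{1/\alpha}\le e^{9/4}<10$. ∎

### A.3 Proof of Lemma 6.2 (coverage)

Fix a policy $\pi$, and let $d_k(x)=\sum_h\mathbb P(x_h=x,\,k_h=k)$ in the marked process. We first show that, for all $k\ge0$,
$$\mathbb EZ_k^{\,p}\le\sum_xd_k(x)z(x)^p\le600W(165HM^2)^k. \tag{A.4}$$
The first inequality is subadditivity of the $p$-th power. The argument for the second also shows that $d_k(x)=0$ whenever $d(x)=0$, and such terms are omitted.

**No rare transition.** We have $d_0=d^\pi_{P_0}$ and $d\ge d_P^\nu/2$. Lemma 6.1(a) gives
$$d_0(x)\le10\,d_Q^\pi(x)^\gamma\qquad\text{and}\qquad d_Q^\nu(x)\le20\,d(x)^\gamma.$$
In particular, $d_0$ vanishes outside $\mathcal X_Q$. Using $w^p\le w^\gamma$, the inequality $a^\gamma\le1+a$, and (4.3),
$$\sum_xd_0(x)z(x)^p\le200\sum_{x\in\mathcal X_Q}\bigg(\frac{w(x)d_Q^\pi(x)}{d_Q^\nu(x)}\bigg)^\gamma\le200(M+2W)\le600W.$$

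**At least one rare transition.** Lemma 6.1(a) and the optimality of $\pi^{x,I}$ on $Q$ give
$$\sup_{\pi'}v_{P_0}^{\pi'}(t,s;x,I)\le100\,v_P^{\pi^{x,I}}(t,s;x,I)^p. \tag{A.5}$$

Fix $k\ge1$ and $x$. Describe the first $k$ rare transitions by $\sigma=(h_j,y_j,s'_j)_{j\le k}$, meaning that $y_j\to s_j'$ occurs at step $h_j$, with $h_1<\dots<h_k<H$. There are at most $(HMS)^k\le D^k$ such sequences. With $h_0=0$ and $s_0'=s_1$, define
$$G(\sigma)=\prod_{j=1}^k\Big[v_P^{\pi^{y_j,\{h_j\}}}\big(h_{j-1}+1,s'_{j-1};y_j,\{h_j\}\big)\,P(s_j'\mid y_j)\Big]\cdot v_P^{\pi^{x,[H]}}\big(h_k+1,s_k';x,[H]\big).$$

In the marked process, unmarked transitions have weights $P_0$ and rare transitions have weights $P_1$. Condition successively on the history just after each rare transition. The continuation of $\pi$ is again a policy, so (A.5) applies to each of the $k+1$ unmarked segments. Also $P_1\le P\le P^p$ entrywise. The contribution of $\sigma$ to $d_k(x)$ is therefore at most $100^{k+1}G(\sigma)^p$. By concavity and (6.1),
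$$d_k(x)\le100^{k+1}e^{k/2}\Big(\sum_\sigma G(\sigma)\Big)^p. \tag{A.6}$$

Now run on $P$ the route with stops $(h_j,y_j)_{j\le k}$ and destination $x$. By the Markov property, $G(\sigma)$ is the expectation of the number of visits to $x$ after step $h_k$, multiplied by the indicator that the transitions in $\sigma$ occur. These events are disjoint for different choices of $(s'_1,\dots,s'_k)$.

Since $(1-1/H)^{H-1}\ge1/e$, the policy $\pi_{ex}$ draws this route with probability at least $1/(2eM(HM)^k)$. Summing over routes gives
$$\sum_\sigma G(\sigma)\le2eM(HM)^k\,d(x).$$
With (A.6), this yields $d_k(x)\le600M(165HM)^kd(x)^p$. Multiply by $z(x)^p$ and sum over $x$. As $\sum_xw(x)^p\le W$ and $M\le M^k$, we obtain (A.4).

**The half moment.** A row of $P_1$ is nonzero only if $N(x)\ge\Psi$. By Lemma 6.1(b), each step is rare with conditional probability at most $2S\lambda/\Psi$. A union bound over the times of $k$ rare transitions gives
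$$\mathbb P(Z_k>0)\le\rho^k,\qquad \rho=\frac{2HS\lambda}{\Psi}=\frac1{C_0H^2M^2}.$$
Write $\frac1{2p}=\frac12+\chi$. By (6.1), $0\le\chi\le\min\{1/4,2/\alpha\}$. Hölder's inequality and (A.4) give
$$\mathbb E\sqrt{Z_k}\le(600W)^{1/2+\chi}\Big[\rho^{1/2-\chi}(165HM^2)^{1/2+\chi}\Big]^k.$$
The first factor is at most $600e^{1/2}\sqrt W\le1000\sqrt W$. The bracket is at most
$$\frac{165\,(HM)^{4\chi}}{C_0^{1/4}\sqrt H}\le\frac{165e^2}{2500\sqrt H}\le\frac1{2\sqrt H}.$$
This proves the lemma. ∎

### A.4 Proof of Lemma 6.3 (online estimation)

We use the following result of Agrawal (2020, Theorem I.3). If $\widehat q_m$ is the empirical law of $m$ independent samples from a distribution $q$ on $j$ points, then
$$\mathbb E\exp\big(t\,\mathrm{KL}(\widehat q_m\|q)\big)\le(1-t/m)^{-(j-1)}\qquad\text{for }0\le t<m. \tag{A.7}$$

Condition on $\mathcal D$, and fix $x$ with $z(x)\le K/(8HL)$. Since $w\ge1$, we have $Kd(x)\ge8HL$. The online count $m(x)$ is a sum of $K$ independent variables in $[0,H]$, and its mean is $Kd(x)$. By the Chernoff bound, $m(x)\ge m_0:=\lceil Kd(x)/2\rceil$ except with probability $e^{-L}$.

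Generate the successors of $x$ in advance as an i.i.d. sequence, whose entries are used in order. Merge all successors with $\omega(x,s')=0$ into one symbol. The resulting law $q$ has at most $b(x)+1$ symbols. Let $\widehat q_m$ be the empirical law of the first $m$ entries.

The sequence $(\widehat q_m)$ is a reverse martingale. By convexity, $\exp(\frac{m_0}2\mathrm{KL}(\widehat q_m\|q))$ is a nonnegative reverse submartingale. Doob's inequality and (A.7) give
$$\mathbb P\Big(\sup_{m\ge m_0}\mathrm{KL}(\widehat q_m\|q)>\frac{2(b(x)+L)}{m_0}\Big)\le2^{b(x)}e^{-b(x)-L}\le e^{-L}.$$

The rows of $\omega\widetilde P$ and $\omega P$ arise from $\widehat q_{m(x)}$ and $q$ by the same random map: keep $s'$ with probability $\omega(x,s')$, and otherwise output $s^\dagger$. Outside the two exceptional events, data processing gives
$$\Delta(x)\le\frac{2(b(x)+L)}{m_0}\le\frac{4Lz(x)}K.$$
The total failure probability is at most $2Me^{-L}\le\delta/4$. ∎

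### A.5 Proof of Lemma 6.4 (total variation)

Let $R$ and $\widetilde R$ be $\omega P$ and $\omega\widetilde P$, completed with $s^\dagger$. All expectations are under $\mathbb P_R^\pi$. Put
$$\xi_h=\sqrt{\frac{\widetilde R(s_{h+1}\mid x_h)}{R(s_{h+1}\mid x_h)}}-1,\qquad \Lambda=\prod_{h=1}^H(1+\xi_h)^2.$$
The total variation equals $\mathbb E(1-\Lambda)_+$. Given the history through $x_h$, the variable $\xi_h$ has mean $-\Delta(x_h)/2$ and second moment at most $\Delta(x_h)$. Define
$$T=\sum_h\Delta(x_h),\qquad U=\sum_h\xi_h^2,\qquad G=\sum_h\big(\xi_h+\tfrac12\Delta(x_h)\big).$$
We claim that
$$(1-\Lambda)_+\le2|G|+\sqrt T+2\sqrt U. \tag{A.8}$$
If $T>1$ or $U>1/4$, the right side exceeds $1$. Otherwise every $|\xi_h|\le1/2$. Then $\log(1+\xi_h)\ge\xi_h-\xi_h^2$, so $1-\Lambda\le-\log\Lambda\le-2G+T+2U$, and (A.8) follows.

For $t>0$, truncate $U$ and $G$ by keeping only the terms $h$ with $\sum_{i\le h}\Delta(x_i)\le t^2$. This condition is decided before $s_{h+1}$ is drawn. Hence the mean of the truncated $U$ and the second moment of the truncated martingale $G$ are both at most $\mathbb E\min\{T,t^2\}$.

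Truncation changes nothing when $T\le t^2$. For $X=\sqrt U$ and for $X=|G|$, Markov's inequality therefore gives
$$\mathbb P(X>t)\le\mathbb P(T>t^2)+t^{-2}\,\mathbb E\min\{T,t^2\}.$$
Integrating over $t>0$ gives $\mathbb EX\le3\,\mathbb E\sqrt T$. Taking expectations in (A.8) completes the proof. ∎

## B Comparison with other policies: proof of Corollary 5.2

By the Chernoff bound, with probability at least $1-Me^{-L}\ge1-\delta/8$, every $x$ with $N\mu(x)\ge8L$ has $N(x)\ge N\mu(x)/2$. Assume this event and the two events used in Section 6. The total failure probability is below $\delta$.

Let $\mathrm{loss}(x)=\sum_{s'}(1-\omega(x,s'))P(s'\mid x)$. Then
$$\mathrm{loss}(x)\le\frac{4\lambda\,\Gamma(x)}{N\mu(x)}.$$
When $N\mu(x)\ge8L$, this follows from Lemma 6.1(b). Otherwise the right side exceeds $1$. In addition, $\mathrm{loss}(x)=0$ when $N\mu(x)\ge2\Psi$, because then $N(x)\ge\Psi$.

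Apply the inequality $1-\prod_ta_t\le\sum_t(1-a_t)$ to the mask values along a trajectory of $P$. This gives
$$0\le V(P,r,\pi)-V(\omega P,r,\pi)\le H\sum_xd_P^\pi(x)\,\mathrm{loss}(x)\le\frac{4\lambda H^2}N\sum_{x:\,N\mu(x)<2\Psi}\Gamma(x)\frac{\bar d^\pi(x)}{\mu(x)}.$$
If $N$ is at least the first term in (5.1), the right side is at most $\varepsilon$. If $N$ is at least the second, the right side is zero. By Theorem 5.1,
$$V(P,r,\pi_{final})\ge V(\omega P,r,\pi_{final})\ge V(\omega P,r,\pi)-\varepsilon\ge V(P,r,\pi)-2\varepsilon.$$
This proves the corollary. ∎

## C Lower bound

We prove Theorem 5.3 with a noisy version of the standard combination lock.

**Construction.** Fix $J\ge1$ with $2J\ell+3\le S$, and fix $q\in(0,1]$. Put $\theta=8\ell/H\le1/2$. The states are $s_1$, an absorbing goal, an absorbing trap, and states $u_{j,i},g_{j,i}$ for each branch $j\in[J]$ and level $i\in[\ell]$. Any remaining states are absorbing and unreachable. The reward is $1$ at the goal and $0$ elsewhere.

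- From $s_1$, either action leads to each $u_{j,1}$ with probability $q/J$, and otherwise to the trap.
- At $u_{j,i}$, one action is *safe* and leads to $g_{j,i}$. The other leads to the trap with probability $\theta$, and otherwise to $g_{j,i}$.
- At the gate $g_{j,i}$, either action leads to $u_{j,i+1}$ with probability $\theta$, and otherwise back to $u_{j,i}$. Here $u_{j,\ell+1}$ is the goal.

Let $\pi$ play the safe actions, and action $1$ at all other states. It spends $2/\theta$ steps per level in expectation, so
$$V(P,r,\pi)\ge q\,(H-1-2\ell/\theta)\ge qH/2. \tag{C.1}$$

**Lemma C.1.** *Suppose that $\mu$ does not depend on the safe actions, and that $N\mu(u_{j,i},a)\,\theta\le1/512$ for all $j,i,a$. For some choice of safe actions, the learner's output has value below $qH/4$ with probability at least $7/8$.*

*Proof.* Draw the safe actions independently and uniformly. Attach an independent Bernoulli$(\theta)$ *flag* to every transition sampled at a state $u_{j,i}$. The transition goes to the trap exactly when it is flagged and the action is unsafe.

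*Crossing unknown levels.* Consider $m$ levels of one branch whose safe actions are independent and uniform given the policy being run. We claim that an episode entering this branch crosses all of them with probability at most $(3/4)^m$.

Draw the sequences of flags and gate outcomes of each level in advance. Call a level *dangerous* if a flag occurs before its gate opens. Levels are dangerous independently, each with probability $1/(2-\theta)\ge1/2$.

Run the policy with all flags ignored. The resulting path is independent of the $m$ safe actions, and the real episode follows it until it is trapped. To cross a dangerous level, the action at its first flagged visit must be safe. Given the path, the flags and the gate outcomes, this costs a factor $1/2$ for each dangerous level among the $m$. Averaging proves the claim.

*Offline data.* Fix a branch $j$. Call its level $i$ *hidden* if no offline sample at $u_{j,i}$ is flagged. Given the offline data and flags, the safe actions of hidden levels remain independent and uniform, and they are independent of all other safe actions.

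The expected number of flagged offline samples in the branch is at most $\ell/256$. By Markov's inequality, except with probability $1/64$, at most $\ell/4$ levels are not hidden. Each half of the branch then contains at least $\ell/4$ hidden levels. Condition on offline data and flags with this property.

*Online data.* The $K$ exploratory policies are independent of the hidden safe actions. By the claim, some episode reaches the second half of branch $j$ with probability at most $K(3/4)^{\ell/4}$.

Rerun the online phase with the same randomness, but ignore the flags in that second half. Let $\pi'$ be the learner's output in this run. It equals the actual output unless some episode reaches the second half. It is also independent of the hidden safe actions there, so the claim applies to $\pi'$.

Altogether, an episode of the actual output that enters branch $j$ reaches the goal with average probability at most
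$$\tfrac1{64}+(K+1)(3/4)^{\ell/4}\le\tfrac1{32}.$$
Summing over branches, the expected value of the output is at most $qH/32$. By Markov's inequality, the value is at least $qH/4$ with probability at most $1/8$. The same bound then holds for some fixed choice of safe actions. ∎

**Proof of Theorem 5.3(a).** Take $J=q=1$ and $n=\lceil2\Phi'+8\log(8H)\rceil$. Choose $N$ and $\mu$ so that $N\mu(x)=n$ for the pairs at the states $u_{1,i}$, and $N\mu(x)=nH$ for all other pairs. If $c$ is small enough, then $n\theta\le1/512$, and Lemma C.1 applies.

The policy $\pi$ uses at most $3\ell+2\le H$ edges, each with expected offline count at least $n$. By the Chernoff bound, all their counts are at least $n/2\ge\Phi'$, except with probability $He^{-n/8}\le1/8$. In that case $\pi$ keeps its value on the sparsified MDP, and this value is at least $H/2$ by (C.1).

Sparsification cannot increase the value of the learner's output, which is below $H/4$ with probability at least $7/8$. Both events hold with probability at least $3/4$. ∎

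**Proof of Theorem 5.3(b).** Take $q=4\varepsilon/H$ and $J=\lfloor(S-3)/(2\ell)\rfloor\ge S/(8\ell)$. Give mass $q/(8J\ell C^*)$ to each of the $4J\ell$ pairs at the states $u_{j,i}$ and $g_{j,i}$. These masses total at most $1/2$. Divide the remaining mass equally among action $1$ at $s_1$, at the goal and at the trap.

Inside the branches, $\bar d^\pi(x)\le q/(J\theta H)=q/(8J\ell)$. The other three pairs that $\pi$ visits have $\mu(x)\ge1/6$. Hence $\pi$ has concentrability at most $C^*$, and
$$\mathcal C^\pi\le C^*(3J\ell+J+3)\le2SC^*.$$
Finally,
$$N\mu(u_{j,i},a)\,\theta=\frac{4N\varepsilon}{JH^2C^*}\le32c.$$
For small $c$, Lemma C.1 applies. Together with (C.1), it shows that with probability at least $7/8$ the output falls short of $\pi$ by more than $qH/4=\varepsilon$. ∎
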